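\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\kl}{D}
\DeclareMathOperator{\ghc}{GHC}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vd}{\mathbf{d}}

\title{A Short Proof that Geometric Huffman Coding Is Asymptotically Capacity Achieving for Finite Constellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric Huffman Coding (GHC) turns a target probability mass function (PMF) into a prefix-free modulation code. B\"ocherer, Altenbach, and Mathar applied it to blocks of signal points from a finite constellation in memoryless additive noise. They showed that average power and mutual information converge to their target values as the block length grows, provided that the target is capacity achieving and the capacity curve is strictly concave. In this work, a short proof is given that needs neither of these two assumptions. It rests on one observation: while GHC runs, the sum of the weights plus the smallest weight never decreases. The proof uses neither convex optimization nor the optimality of GHC, and it bounds both errors by $O(1/\sqrt{n})$ at block length $n$. A variant shows that the Kullback-Leibler distance from the output of GHC to any finite target PMF is less than $\log_2(4/3)$ bits, and that this constant is best possible.
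\end{abstract}

\section{Introduction}

To approach capacity under an average power constraint, a transmitter usually has to send some signal points more often than others. One way to obtain such a probability mass function (PMF) from fair data bits is to parse the bits with a prefix-free code \cite{Forney1984}. The PMFs that arise are dyadic. Huffman Shaping \cite{Kschischang1993,Ungerboeck2002} selects one of them by source coding. Geometric Huffman Coding (GHC), introduced by B\"ocherer and Mathar \cite{BM}, instead selects one with the smallest Kullback-Leibler (KL) distance to a target PMF. The subject is treated at length in \cite{Thesis}.

B\"ocherer, Altenbach, and Mathar \cite[Prop.~3]{BAM} consider a finite constellation in memoryless additive noise with a strictly concave capacity curve. They prove that GHC, applied to long blocks, approaches any capacity achieving target in both average power and mutual information. Their proof has a channel part and a coding part. The channel part evaluates the Karush-Kuhn-Tucker (KKT) conditions, identifies a Lagrange multiplier with the slope of the capacity curve, and traps the operating point near a tangent by strict concavity. The coding part is quoted from \cite[Prop.~2]{BM}. There, GHC is first proved optimal by an exchange argument on code trees. It is then compared with a second algorithm, Greedy Channel Coding, whose KL distance is at most one bit. The later analysis of cost constrained GHC \cite{BAMM} follows the same plan.

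In this work, we shorten both parts. For the coding part, we read the one-bit bound directly off the updating rule of GHC: the sum of the weights plus the smallest weight never decreases. This replaces both the optimality proof and the second algorithm. For the channel part, we write power and mutual information as averages over the signal points of a block, the latter up to a small error, and apply one estimate to both. This replaces the KKT conditions and the geometry of the capacity curve. The theorem then holds for every target PMF, without strict concavity, and with explicit error bounds.

The tools in the channel part are standard. The comparison of a block PMF with its average marginal can be found in \cite{Csiszar1984} and, together with Pinsker's inequality, in work on distribution matching \cite[Sec.~III-A]{SAWK}. The decomposition of mutual information is Tops{\o}e's identity \cite{Topsoe1967}, which \cite{BAM} also uses, along with data processing. In the coding part, the invariance of the KL distance under one step of GHC is a calculation from \cite[Appendix]{BM}. Charging the loss in each step to the gap between consecutive weights is modeled on Gallager's redundancy bound for ordinary Huffman codes \cite{Gallager1978}. To our knowledge, the monotone quantity for GHC is new, as is the sharp constant $\log_2(4/3)$ that a variant of it gives.

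Section~\ref{sec:problem} fixes the setting. The channel part is proved in Section~\ref{sec:mismatch}, and the coding part and the theorem in Section~\ref{sec:dyadic}. The last two sections are not needed for the theorem: Section~\ref{sec:worst} derives the sharp constant, and Section~\ref{sec:numeric} works through an example.

\section{Problem Statement}
\label{sec:problem}

The channel $Y=X+Z$ is memoryless. The input lies in a finite constellation $\cX\subset\mathbb{C}$, and the noise is independent of the input and has density $h$. An input block $\vx\in\cX^n$ and a PMF $P$ on $\cX^n$ produce the output densities
\begin{align*}
h_\vx(\vy)=\prod_{t=1}^n h(y_t-x_t),\qquad q_P=\sum_\vx P(\vx)h_\vx,
\end{align*}
respectively. The \emph{operating point} of $P$ consists of its average power and its mutual information, both per channel use:
\begin{align}
\cE(P)&=\frac1n\sum_\vx P(\vx)\Vert\vx\Vert^2,\\
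\cI(P)&=\frac1n\sum_\vx P(\vx)\kl(h_\vx\Vert q_P).
\end{align}
Here $\kl$ is the KL distance, logarithms are to base $2$, and terms of probability zero are omitted. We write $\kl(\vd\Vert\vu)=\sum_j d_j\log(d_j/u_j)$ also when the weights $u_j$ do not sum to one.

Fix a target PMF $p$ on $\cX$. Let $q=q_p$ be its output density and $(E^*,I^*)=(\cE(p),\cI(p))$ its operating point. The $n$-fold product $p^n$ has the output density $q^n$. Our error bounds involve the constants
\begin{align}
W=\max_{x\in\cX}|x|^2,\qquad V=\max_{x:\,p(x)>0}\log\frac{1}{p(x)}.
\end{align}
The target is \emph{capacity achieving} for the power constraint $\bar E$ if it maximizes $\cI$ among the PMFs on $\cX$ with $\cE\le\bar E$. The maximum defines the capacity curve $\mathcal{C}(\bar E)$.

A PMF is \emph{dyadic} if each of its nonzero entries is an integer power of $2$. By the Kraft inequality, these are exactly the PMFs obtained by parsing fair bits with a full prefix-free code and mapping the codewords to distinct blocks. As in \cite{BM}, some blocks may remain unused. The goal is to show that the operating point of the dyadic PMF $\ghc(p^n)$, defined in Section~\ref{sec:dyadic}, tends to $(E^*,I^*)$.

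The proof takes only the following textbook facts for granted \cite{Cover2006}. The KL distance between probability distributions is nonnegative, and it is additive over products. It satisfies the data processing inequality
\begin{align}
\kl(q_P\Vert q_{P'})\le\kl(P\Vert P')\label{eq:dpi}
\end{align}
for PMFs $P,P'$ on $\cX^n$, and Pinsker's inequality
\begin{align}
\frac12\sum_x|r(x)-p(x)|\le\sqrt{\tfrac{\ln2}{2}\kl(r\Vert p)}\le\sqrt{\kl(r\Vert p)}\label{eq:pinsker}
\end{align}
for PMFs $r,p$ on $\cX$.

\section{Using a Mismatched PMF}
\label{sec:mismatch}

We first bound how far the operating point moves when some PMF $P$ is used in place of $p^n$.

\begin{proposition}\label{prop:channel}
Let $p$ be any PMF on $\cX$, and let $P$ be a PMF on $\cX^n$ with $\kl(P\Vert p^n)\le n\delta<\infty$. Then
\begin{align}
|\cE(P)-E^*|\le W\sqrt\delta,\quad|\cI(P)-I^*|\le V\sqrt\delta+\delta.
\end{align}
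\end{proposition}
\begin{IEEEproof}
Since the KL distance is finite, $P$ never uses a signal point with $p(x)=0$, and we delete such points from $\cX$. Let $(X_1,\dotsc,X_n)$ have the PMF $P$, and let $r(x)=\frac1n\sum_t\Pr(X_t=x)$ be the average marginal. Then
\begin{align*}
\kl(P\Vert p^n)-\kl(P\Vert r^n)=\mathbb{E}\sum_t\log\frac{r(X_t)}{p(X_t)}=n\kl(r\Vert p),
\end{align*}
so $\kl(r\Vert p)\le\delta$. For any $f\colon\cX\to[0,F]$ we have $\frac1n\mathbb{E}\sum_tf(X_t)=\sum_xr(x)f(x)$, and therefore, by \eqref{eq:pinsker},
\begin{align}
\Bigl|\frac1n\,\mathbb{E}\sum_tf(X_t)-\sum_xp(x)f(x)\Bigr|\le F\sqrt\delta.\label{eq:average}
\end{align}
The choice $f(x)=|x|^2$ gives the first claim.

For the second claim, choose $f(x)=\kl(h_x\Vert q)$. This function has mean $I^*$ under $p$, and it takes values in $[0,V]$ because $q\ge p(x)h_x$. Additivity and the factorization $h_\vx/q^n=(h_\vx/q_P)(q_P/q^n)$ give
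\begin{align}
\frac1n\,\mathbb{E}\sum_tf(X_t)&=\frac1n\sum_\vx P(\vx)\kl(h_\vx\Vert q^n)\nonumber\\
&=\cI(P)+\frac1n\kl(q_P\Vert q^n).
\end{align}
By \eqref{eq:dpi}, the last term lies in $[0,\delta]$, so \eqref{eq:average} gives the second claim.
\end{IEEEproof}

\section{Dyadic PMFs from GHC}
\label{sec:dyadic}

We recall the algorithm of \cite[Sec.~II]{BM}. Its input is a finite, nonzero vector $\vu$ of nonnegative weights. Zero weights are discarded first and receive probability zero, so we may assume that all weights are positive. A single weight receives probability one. If there are several, let $a\ge b$ be the two smallest, with ties broken arbitrarily. Form the shorter vector $\vu'$ by replacing them with the single weight
\begin{align}
c=\max\{a,2\sqrt{ab}\}=
\begin{cases}
a,&a\ge4b,\\
2\sqrt{ab},&a<4b.
\end{cases}\label{eq:rule}
\end{align}
Compute $\ghc(\vu')$ recursively, and let $s$ be the probability that it assigns to $c$. Then $\ghc(\vu)$ assigns to $(a,b)$ the probabilities $(s,0)$ in the first case and $(s/2,s/2)$ in the second. All other weights keep their probabilities. By induction, the result is a dyadic PMF.

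\begin{proposition}\label{prop:ghc}
Every PMF $\vu$ on a finite set satisfies $\kl(\ghc(\vu)\Vert\vu)<1$.
\end{proposition}
\begin{IEEEproof}
We follow the two quantities
\begin{align*}
\Delta(\vu)=\kl(\ghc(\vu)\Vert\vu),\qquad\Phi(\vu)=\sum_ju_j+\min_ju_j
\end{align*}
through a step $\vu\to\vu'$ on an arbitrary vector of positive weights. The step leaves $\Delta$ unchanged. This is immediate if $a\ge4b$, and otherwise
\begin{align*}
\frac s2\log\frac{s}{2a}+\frac s2\log\frac{s}{2b}=s\log\frac{s}{2\sqrt{ab}}=s\log\frac sc.
\end{align*}
The step does not decrease $\Phi$. Indeed, every weight in $\vu'$ is at least $a$, and $c\ge2\sqrt{ab}\ge2b$, so
\begin{align}
\Phi(\vu')-\Phi(\vu)\ge(c-a-b)+(a-b)\ge0.\label{eq:monotone}
\end{align}
Starting from a PMF, for which $\Phi>1$, the algorithm ends with a single weight $g$, for which $\Phi=2g$ and $\Delta=-\log g$. Hence $g>1/2$ and $\Delta<1$.
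\end{IEEEproof}

The main result follows.

\begin{proposition}\label{prop:main}
For the channel of Section~\ref{sec:problem} and any PMF $p$ on $\cX$, let $(\tilde E_n,\tilde I_n)$ be the operating point of $\ghc(p^n)$. Then, for every $n\ge1$,
\begin{align}
|\tilde E_n-E^*|\le\frac{W}{\sqrt n},\qquad|\tilde I_n-I^*|\le\frac{V}{\sqrt n}+\frac1n.\label{eq:main}
\end{align}
In particular, $(\tilde E_n,\tilde I_n)\to(E^*,I^*)$ as $n\to\infty$.
\end{proposition}
\begin{IEEEproof}
By Proposition~\ref{prop:ghc} with $\vu=p^n$, we can apply Proposition~\ref{prop:channel} to $P=\ghc(p^n)$ with $\delta=1/n$.
\end{IEEEproof}

Taking $p$ to be capacity achieving gives \cite[Prop.~3]{BAM}. In that case $I^*=\mathcal{C}(\bar E)$ and $E^*\le\bar E$. The curve $\mathcal{C}$ is constant on $[E^*,\bar E]$, so $E^*=\bar E$ under the strict concavity assumed in \cite{BAM}. As in that work, the power constraint is guaranteed only in the limit; by \eqref{eq:main}, it is exceeded by at most $W/\sqrt n$.

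One may also read $\ghc(p^n)$ as an arbitrary minimizer of $\kl(\cdot\Vert p^n)$ over the dyadic PMFs. The bounds \eqref{eq:main} hold for every such minimizer, since its KL distance is no larger than that of the PMF constructed above.

\section{Worst-Case Target PMFs}
\label{sec:worst}

There is slack in \eqref{eq:monotone}. Removing it improves the one-bit bound of \cite{BM} to the best possible constant.

\begin{proposition}\label{prop:sharp}
Every PMF $\vu$ on a finite set satisfies
\begin{align}
\kl(\ghc(\vu)\Vert\vu)<\log\tfrac43\approx0.415.
\end{align}
No smaller constant is valid for all such PMFs.
\end{proposition}
\begin{IEEEproof}
Repeat the proof of Proposition~\ref{prop:ghc} with $\sum_ju_j+\frac13\min_ju_j$ in place of $\Phi$. One step increases this quantity by at least $(c-a-b)+\frac13(a-b)$, which by \eqref{eq:rule} equals
\begin{align*}
\begin{cases}
\frac13(a-4b),&a\ge4b,\\[2pt]
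\frac23(\sqrt a-\sqrt b)(2\sqrt b-\sqrt a),&b\le a<4b.
\end{cases}
\end{align*}
Both expressions are nonnegative. The final weight therefore satisfies $\frac43g>1$, and $\Delta=-\log g<\log\frac43$.

Now take the PMF with $u_j=4^{1-j}u_1$ for $j=1,\dotsc,M$. Every step has $a=4b$, so GHC puts all probability on the first entry. The KL distance is $-\log u_1=\log\bigl(\frac43(1-4^{-M})\bigr)$, which tends to $\log\frac43$ as $M\to\infty$.
\end{IEEEproof}

\section{Numerical Results: Five Signal Points}
\label{sec:numeric}

We illustrate the proof of Proposition~\ref{prop:ghc} on the target PMF used as an example in \cite[Sec.~II]{BM}. Each row below arises from the previous one by a step of GHC. Values are rounded to three decimals.

\begin{center}
\footnotesize
\begin{tabular}{lccc}
\hline
weights & sum & min & $\Phi$\\
\hline
$0.328,\,0.320,\,0.220,\,0.110,\,0.022$ & $1.000$ & $0.022$ & $1.022$\\
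$0.328,\,0.320,\,0.220,\,0.110$ & $0.978$ & $0.110$ & $1.088$\\
$0.328,\,0.320,\,0.311$ & $0.959$ & $0.311$ & $1.270$\\
$0.631,\,0.328$ & $0.959$ & $0.328$ & $1.287$\\
$0.910$ & $0.910$ & $0.910$ & $1.820$\\
\hline
\end{tabular}
\end{center}

In each step, the rise of the smallest weight covers the fall of the sum. The final weight $g\approx0.910$ gives a KL distance of $-\log g\approx0.136$ bits. This agrees with the value reported in \cite{BM} for the resulting dyadic PMF $(\frac12,\frac14,\frac18,\frac18,0)$.

\end{document}
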